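\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\def\F{\mathbb{F}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\Lwc{L^{\mathrm{wc}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sharp Noise Thresholds for Hiding a Masked Secret\\ under Hamming Weight or Bounded Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which additive noise of variance $v$ best hides a secret protected at a high order $K$. For Boolean masking of a uniform secret of fixed length, observed through the total Hamming weight of its $K$ shares, the least mutual information has order $1$ for $v<\frac14$, $1/K$ for $\frac14\le v<\frac12$, $1/K^2$ for $\frac12\le v<\frac34$ and $1/K^3$ for $v=\frac34$, and we find the constants. It is exponentially small for every $v>\frac34$, although no Gaussian noise of fixed variance makes it vanish. For the worst order-$K$ leakage of amplitude at most $A$, the threshold on the standard deviation is $\pi A/K$, and above it we find the minimax leakage up to factors polynomial in $K$.
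\end{abstract}

\section{Introduction}

Consider a device that handles a secret $X$ and leaks a real-valued sensitive variable $Z$. An attacker measures $Y=Z+N$, where the noise $N$ is independent of $(X,Z)$. The secret is \emph{protected at order $K$} when
\begin{equation}\label{eq-bal}
\E(Z^k|X)=\E(Z^k)\quad\text{a.s.}\qquad(k=1,\dots,K-1).
\end{equation}
The basic example is \emph{Boolean masking with Hamming weight leakage}:
\begin{equation}\label{eq-bool}
X=X_1\oplus\dots\oplus X_K,\qquad Z=w_H(X_1)+\dots+w_H(X_K),
\end{equation}
where the shares $X_i$ are independent and uniform on $\F_2^b$. They contain $n=bK$ bits in all.

For Gaussian noise of variance $v\to\infty$, Carlet et al.~\cite{carlet} stated that $I(X;Y)=O(v^{-K})$. Rioul, Cheng and Guilley~\cite{rcg} obtained, for $3\le K\le6$,
\begin{equation}\label{eq-rcg}
I(X;Y)\sim\frac{\Var\bigl(\E(Z^K|X)\bigr)}{2\cdot K!\,(v+\Var Z)^K}.
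\end{equation}
Chen and Niles-Weed~\cite[Thm.~2.5]{cnw} give the analogous equivalent, at every order, for the divergence between two smoothed sub-Gaussian laws. In the model~\eqref{eq-bool}, the right side of~\eqref{eq-rcg} is equivalent to $b\,K!/(2(4v)^K)$. The factorial suggests that at fixed noise, additional shares eventually stop helping. They do stop: the parity of $Z$ is a bit of the secret, and Gaussian noise leaves $I(X;Y)\ge\frac12e^{-\pi^2v}$ for every $K$ (Remark~\ref{rem-floor}).

A designer who injects noise can choose its law as well as its power. This raises the question: \emph{How much noise does masking need, if the noise has the best possible shape?}

The earlier work we know of addresses different questions. Proofs of exponential security in the number of shares, such as~\cite{pr,beguinot}, give each share its own independent noisy channel. The parity leak is well known, and~\cite{faust,biswas} avoid it by changing the encoding. Noise has been optimized by allocating Gaussian power among leakage points~\cite{woo}, and by choosing its law for an unmasked secret~\cite{paak1,paak2}. Here the encoding is given, there is one noise sample, and we study
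\[
L_K(v)=\inf\{I(X;Z+N):\Var N\le v\}
\]
in the model~\eqref{eq-bool}. The noise is any real random variable and may depend on $K$. Our main result is the following.\footnote{Logarithms are natural, and $h_2$ is the binary entropy function.}

\begin{theorem}\label{thm-main}
In the model~\eqref{eq-bool}, fix $b\ge1$ and $v\ge0$, and let $K\to\infty$.

(a) If $v\le\frac34$, then
\begin{equation}\label{eq-stair}
L_K(v)\sim\begin{cases}
\log2-h_2\bigl(\frac{1-\sqrt{1-4v}}2\bigr)&0\le v<\frac14,\\[2pt]
(1-2v)/n&\frac14\le v<\frac12,\\[2pt]
(3-4v)/n^2&\frac12\le v<\frac34,\\[2pt]
3/n^3&v=\frac34.
\end{cases}
\end{equation}

(b) If $v>\frac34$, the exponent $\mathcal E(v)=\lim-\frac1n\log L_K(v)$ exists and is positive and finite. It satisfies
\[
\mathcal E(v)\sim\tfrac49\bigl(v-\tfrac34\bigr)^2\quad(v\downarrow\tfrac34),\qquad
\mathcal E(v)=\tfrac1b\log\tfrac{4v}{\pi^2}+o(1)\quad(v\to\infty).
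\]
For every integer $m\ge3$, provided that $b=1$ or $\sin^2\frac\pi m\ge e^{-h_2(1/b)}$,
\[
\mathcal E\Bigl(\frac{m^2-1}4\Bigr)=-\log\sin^2\frac\pi m .
\]
\end{theorem}

The values at $v=\frac14,\frac12,\frac34$ are attained by adding one, two or three fair dummy bits to the Hamming weight. In general, $j$ dummy bits cost a variance $j/4$ and leak about $j!/(2n^j)$, so one might expect the staircase~\eqref{eq-stair} to continue. It ends at the third step, beyond which any extra variance buys exponential security.

Our second result assumes no leakage model. Condition~\eqref{eq-bal} is the scalar case of the bounded moment model of Barthe et al.~\cite{barthe}, and we find how much noise turns it into statistical security. Let $\Lwc_K(\lambda)$ be the infimum, over noises with $\Var N\le\sigma^2$, of the supremum of $I(X;Z+N)$ over all pairs $(X,Z)$ that satisfy~\eqref{eq-bal} and $|Z|\le A$. By scaling, it depends only on $K$ and
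\[
\lambda=\frac{\pi A}{K\sigma}.
\]

\begin{theorem}\label{thm-wc}
Let $\Omega(\lambda)=\lambda e^{\sqrt{1-\lambda^2}}/(1+\sqrt{1-\lambda^2})$, which is less than $1$ for $0<\lambda<1$. There are absolute constants $c,C>0$ such that for all $K\ge3$ and $0<\lambda\le1$,
\begin{equation}\label{eq-wc}
cK^{-9}\,\Omega(\lambda)^{2K}\le\Lwc_K(\lambda)\le CK^6\,\Omega(\lambda)^{2K}.
\end{equation}
For each fixed $\lambda>1$, $\liminf_{K\to\infty}\Lwc_K(\lambda)>0$.
\end{theorem}

Our strategy for Theorem~\ref{thm-main}(a) is to exchange the roles of signal and noise in~\eqref{eq-rcg}. For large $n$, the variable $Z$ is nearly Gaussian with a large variance. What it must hide is the parity of $N$, and a noise of small variance cannot protect its own parity at a high order.

The exponential bounds use noises whose characteristic function vanishes at the frequencies that leak. Smoothing with such kernels is a standard way to exploit matching moments (see, e.g.,~\cite{dkn}), and the band-limited law of least variance on the real line is due to Bohman~\cite{bohman}. We prove that no other noise gives a better exponent, and we solve the needed cases of Bohman's problem on the integers.

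Section~\ref{sec-fourier} bounds mutual information by characteristic functions. Sections~\ref{sec-poly} and~\ref{sec-exp} prove the two parts of Theorem~\ref{thm-main}, and Section~\ref{sec-wc} proves Theorem~\ref{thm-wc}. Section~\ref{sec-num} evaluates the bounds for a masked byte, and Section~\ref{sec-concl} concludes.

\section{Fourier Bounds on Mutual Information}\label{sec-fourier}

\subsection{General Bounds}

Write $\phi(t)=\E e^{itN}$ and $\Delta_x(t)=\E(e^{itZ}|X=x)-\E e^{itZ}$. For $0\le u\le1$ let
\[
\Phi(u)=\log2-h_2\Bigl(\frac{1-\sqrt u}2\Bigr)=\sum_{k\ge1}\frac{u^k}{2k(2k-1)}.
\]
This function is increasing and convex, and $u/2\le\Phi(u)\le u/2+u^2$.

If $B$ is a function of $X$ that is uniform on $\{\pm1\}$, then $I(B;Y)=\E\Phi\bigl(\E(B|Y)^2\bigr)$. By the Cauchy--Schwarz inequality, for every bounded $\psi$,
\begin{equation}\label{eq-test}
|\E B\psi(Y)|^2\le2\,I(B;Y)\,\E|\psi(Y)|^2 .
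\end{equation}
In particular, $\psi(y)=e^{ity}$ gives
\begin{equation}\label{eq-freq}
I(X;Y)\ge\tfrac12|\phi(t)|^2\,|\E Be^{itZ}|^2 .
\end{equation}
The next lemma goes in the other direction.

\begin{lemma}\label{lem-up}
Suppose either that $N$ has a density $f$ and $\supp\phi\subset[-\pi,\pi]$, or that $N$ and $Z$ are integer-valued and $f$ is the mass function of $N$. Let $\ell,V\ge1$. Assume $f(y)\ge\eta(1+|y|)^{-4}$, $\E N^2\le V$, $|Z|\le\ell$, and $|\Delta_x^{(j)}|\le\ell^jD$ on $\supp\phi$ for $j=0,1,2$ and almost all $x$. Then, with an absolute constant $C$,
\[
I(X;Y)\le C\eta^{-1}V^2\ell^4D^2 .
\]
\end{lemma}

\begin{IEEEproof}
Let $p$ be the density of $Y$ and $d_x(y)=p(y|x)-p(y)$. In the integer case, integrals over $y$ are sums. Bound divergence by $\chi^2$-divergence and use $p(y)\ge\eta(1+\ell+|y|)^{-4}$. This gives
\[
I(X;Y)\le C\eta^{-1}\E\int(\ell^4+y^4)\,d_X(y)^2\,dy .
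\]
The Fourier transforms of $d_x$ and $y^2d_x$ are $\phi\Delta_x$ and $-(\phi\Delta_x)''$. They vanish outside $\supp\phi$ and are bounded by $D$ and $4V\ell^2D$. Parseval's identity, with frequencies in $[-\pi,\pi]$, concludes.
\end{IEEEproof}

We shall use the following classical fact. If $w$ is entire of exponential type at most $\omega$, and $w(y)=O(y^{-2})$ on the real line, then its Fourier transform vanishes for $|t|\ge\omega$ (Paley--Wiener). By Poisson summation, $\sum_{k\in\Z}w(k)e^{itk}$ then vanishes for $\omega\le|t|\le\pi$. An example of type $1$ is the probability density
\begin{equation}\label{eq-g}
g(y)\propto\frac1{y^4}\Bigl(1-\frac{\sin(y/2)}{y/2}\Bigr)^2,
\end{equation}
which lies between two positive multiples of $(1+|y|)^{-4}$.

\subsection{Boolean Masking}

From here to the end of Section~\ref{sec-exp} we work in the model~\eqref{eq-bool}. View each of the $n$ bits as an independent sign. For $\alpha\in\F_2^b$ of weight $|\alpha|$, the character $\chi_\alpha(X)=(-1)^{\alpha\cdot X}$ is a product of $K|\alpha|$ of these signs. Hence
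\begin{equation}\label{eq-char}
\E\chi_\alpha(X)e^{itZ}=F_\alpha(t)^K,\qquad
F_\alpha(t)=\Bigl(\frac{1-e^{it}}2\Bigr)^{|\alpha|}\Bigl(\frac{1+e^{it}}2\Bigr)^{b-|\alpha|},
\end{equation}
and $\Delta_x=\sum_{\alpha\ne0}\chi_\alpha(x)F_\alpha^K$. We now reserve the letter $B$ for the parity $(-1)^Z$, which is the character with $|\alpha|=b$.

\begin{remark}\label{rem-floor}
Taking $t=\pi$ in~\eqref{eq-freq} gives $I(X;Y)\ge\frac12|\phi(\pi)|^2$ for all $K$. For Gaussian noise this is the floor $\frac12e^{-\pi^2v}$ mentioned above.
\end{remark}

\begin{lemma}[Dummy Bits]\label{lem-dummy}
If $N$ is a sum of $j\ge0$ independent fair bits, then
\begin{equation}\label{eq-dummy}
I(X;Y)\le\log\sum_\alpha\binom{n+j}{K|\alpha|}^{-1},
\end{equation}
and $I(B;Y)\sim j!/(2n^j)$ for fixed $j\ge1$. For an arbitrary noise,
\begin{equation}\label{eq-parity}
0\le I(X;Y)-I(B;Y)\le2^{b-K}.
\end{equation}
\end{lemma}

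\begin{IEEEproof}
With $j$ dummy bits, $Y$ is the weight of $n+j$ fair bits. Given $Y$, the conditional mean of a product of $k$ signs is the average of all $\binom{n+j}k$ such products. Its mean square is therefore $\binom{n+j}k^{-1}$. Jensen's inequality and Parseval's identity give $I(X;Y)\le\log\sum_\alpha\E\bigl[\E(\chi_\alpha(X)|Y)^2\bigr]$, which is~\eqref{eq-dummy}.

Next, $(-1)^YB$ is the product of the $j$ dummy signs. So $(-1)^Y\E(B|Y)$ is a polynomial of degree $j$ in the signs, with mean square $\binom{n+j}j^{-1}\sim j!/n^j$. By Bonami's lemma~\cite[Ch.~9]{odonnell}, its fourth moment is at most $9^j$ times the square of its second moment. The bounds on $\Phi$ give the equivalent.

Finally, for any noise, $I(X;Y)-I(B;Y)=I(X;Y|B)\le I(X;Z|B)=I(X;Z)-\log2$. Apply~\eqref{eq-dummy} with $j=0$: two terms equal $1$, and any other term is at most $\binom nK^{-1}\le2^{-K}$.
\end{IEEEproof}

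\begin{lemma}[Reduction to Integer Noise]\label{lem-int}
For any noise $N$ of finite variance, there is a randomly chosen integer-valued noise law whose average variance is at most $\Var N$ and whose average leakage is $I(X;Z+N)$. The same holds with $B$ in place of $X$.
\end{lemma}

\begin{IEEEproof}
The fractional part of $N$ equals that of $Y$, and it is independent of $(X,Z)$. Take the conditional law of $\lfloor N\rfloor$ given this fractional part, and apply the chain rule and the law of total variance.
\end{IEEEproof}

\section{Leakage up to the Critical Variance}\label{sec-poly}

\subsection{Signed Moments of the Noise}

Let $N$ be integer-valued with finite variance $v_N$. After an integer shift we may assume $0\le\E N\le1$. Put
\[
U=N-\tfrac12,\qquad\eps=(-1)^N,\qquad R=(U-\tfrac\eps2)^2-1=U^2-\eps U-\tfrac34,
\]
and let $\mu=\E U\in[-\frac12,\frac12]$ and $r=\E R$. The definition of $R$ gives
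\begin{equation}\label{eq-id}
v_N=\tfrac34+\E\eps U+r-\mu^2,\qquad U=\eps\bigl(U^2-R-\tfrac34\bigr).
\end{equation}
Call the event $N\in\{-1,0,1,2\}$ the \emph{core}. The number $U-\eps/2$ is an odd integer, and it equals $\pm1$ exactly on the core. Hence $R\ge0$, and one checks directly that
\begin{equation}\label{eq-core}
R=0\ \text{ and }\ \eps\bigl(U^3-\tfrac74U\bigr)=\tfrac34\ \text{ on the core},\qquad
\tfrac{25}4\le U^2\le2R\ \text{ off the core}.
\end{equation}

The noise may have no third moment, so we truncate. For $0<\delta\le1$, let
\[
S=\frac{\sin\delta U}\delta,\qquad a_j=\E\eps S^j .
\]
The \emph{signed moments} $a_j$ measure how badly $N$ protects its own parity.

\begin{lemma}\label{lem-mom}
With an absolute constant $C$,
\begin{align}
|\E\eps U-a_1|&\le\delta^2+\delta r,\label{eq-m1}\\
|\mu-a_2|&\le r+|a_0|+2\delta^2,\label{eq-m2}\\
|a_3-\tfrac74a_1-\tfrac34|&\le C(\delta^2+r/\delta),\label{eq-m3}\\
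v_N&\ge\tfrac12-(\E\eps U)^2-\tfrac12|a_0|,\label{eq-v1}\\
v_N&\ge\tfrac34-a_2^2-|a_1|-|a_0|-3\delta^2+(1-2|\mu|-\delta)r.\label{eq-v2}
\end{align}
\end{lemma}

\begin{IEEEproof}
On the core, $|U-S|\le\delta^2$ and $0\le U^2-S^2\le2\delta^2$. Off the core, \eqref{eq-core} and $|S|\le\min(|U|,1/\delta)$ give
\[
|U-S|\le\tfrac12\delta U^2\le\delta R,\qquad|U^2-S^2-R|\le R,\qquad|S|^3+\tfrac74|S|+\tfrac34\le4R/\delta .
\]
Together with~\eqref{eq-id} and~\eqref{eq-core}, these bounds prove \eqref{eq-m1}--\eqref{eq-m3}.

We have $(N-1)^2\ge1$ for even $N$, and $N^2\ge1$ for odd $N$. That is, $(U\mp\frac12)^2\ge\frac12(1\pm\eps)$. Taking expectations gives $|\mu|\le x+r+\frac12|a_0|$, where $x=\frac12+\E\eps U$. Therefore
\[
\mu^2\le x^2+2|\mu|(|\mu|-x)\le x^2+r+\tfrac12|a_0|,
\]
and substitution in~\eqref{eq-id} proves~\eqref{eq-v1}. Similarly, \eqref{eq-m2} gives
\[
\mu^2\le a_2^2+2|\mu|\,|\mu-a_2|\le a_2^2+2|\mu|r+|a_0|+2\delta^2 .
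\]
With~\eqref{eq-id} and~\eqref{eq-m1}, this proves~\eqref{eq-v2}.
\end{IEEEproof}

\begin{lemma}[Exchange of Signal and Noise]\label{lem-swap}
For every $\eta>0$ there are $\theta>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\delta=2\theta/\sqrt n$, then every noise as above with $v_N\le1$ satisfies
\begin{equation}\label{eq-swap}
(1+\eta)\,I(B;Y)\ge\frac{a_j^2}{2\cdot j!\,(n/4)^j}\qquad(j=0,1,2,3).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $s=\sqrt n/2$ and $W=(Z-n/2)/s$, so that $\E e^{itW}\to e^{-t^2/2}$. Write
\[
G(u)=\Bigl(\frac{\sin\theta u}\theta\Bigr)^j=\sum_{|k|\le j}c_ke^{ik\theta u},\qquad
\widetilde G(u)=\sum_{|k|\le j}\frac{c_ke^{ik\theta u}}{\E e^{ik\theta W}} .
\]
Then $\E\widetilde G(W+u)=G(u)$. Since $W+U/s$ is a function of $Y$, we may take $\psi(Y)=(-1)^Y\widetilde G(W+U/s)$ in~\eqref{eq-test}. As $B(-1)^Y=\eps$, we get $\E B\psi(Y)=\E\eps G(U/s)=s^{-j}a_j$.

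Because $\E U^2\le\frac54$, we have, uniformly in the noise as $n\to\infty$,
\[
\E|\psi(Y)|^2\to\sum_{k,l}c_k\bar c_l\,e^{kl\theta^2}=\sum_{p\ge0}\frac{|G^{(p)}(0)|^2}{p!}.
\]
Now $G^{(p)}(0)=0$ for $p<j$, $G^{(j)}(0)=j!$, and $|G^{(p)}(0)|\le j^p\theta^{p-j}$ for $p>j$. So the limit is less than $(1+\eta)j!$ when $\theta$ is small enough.
\end{IEEEproof}

\begin{remark}
If $a_0=0$, then $a_j^2=\Var\bigl(\E(S^j|\eps)\bigr)$. Since $n/4=\Var Z$, inequality~\eqref{eq-swap} is a one-sided form of~\eqref{eq-rcg} with secret $\eps$ and noise $Z$. It is uniform in $N$, which we need because the optimal noise may change with $n$.
\end{remark}

\subsection{The Four Equivalents}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-main}(a)]
By~\eqref{eq-parity} it suffices to treat $I=I(B;Y)$.

\emph{Achievability.} For $v<\frac14$, let $N$ be Bernoulli with parameter $p$, where $p(1-p)=v$. The ratio $\Pr(Z=y-1)/\Pr(Z=y)=y/(n-y+1)$, evaluated at $y=Y$, tends to $1$ in probability. So $\E(B|Y)^2\to(1-2p)^2=1-4v$ in probability, and $I\to\Phi(1-4v)$.

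Let $N_j$ be a centered sum of $j$ fair bits. For $\frac14\le v<\frac12$, use $N_1$ with probability $2-4v$ and $N_2$ otherwise. For $\frac12\le v\le\frac34$, use $N_2$ with probability $3-4v$ and $N_3$ otherwise. In both cases the variance is $v$. Lemma~\ref{lem-dummy} and the convexity of mutual information in the channel give the upper bounds in~\eqref{eq-stair}.

\emph{Converse.} Fix $\eta>0$ and take $\delta$ as in Lemma~\ref{lem-swap}. We prove that all integer noises of finite variance satisfy
\begin{align}
I&\ge\Phi\bigl((1-4v_N)_+\bigr),\label{eq-c0}\\
(1+\eta)\,nI&\ge1-2v_N-o(1),\label{eq-c1}\\
(1+\eta)\,n^2I&\ge3-4v_N-o(1),\label{eq-c2}\\
I+n^{-9/4}\bigl(v_N-\tfrac34\bigr)&\ge\Bigl(\frac3{1+\eta}-o(1)\Bigr)n^{-3}.\label{eq-c3}
\end{align}
All error terms in this proof are uniform in the noise. Each inequality bounds $I$ from below by a convex nonincreasing function of $v_N$, so Lemma~\ref{lem-int} extends it to real noises. Letting $\eta\to0$ then proves the theorem.

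For~\eqref{eq-c0}, note that $I\ge I(B;(-1)^Y)=\Phi(a_0^2)$. If $N'$ is an independent copy of $N$, then $v_N=\frac12\E(N-N')^2\ge\frac12\Pr(N-N'\text{ odd})=\frac14(1-a_0^2)$.

In the remaining cases we shall have $v_N\le1$, and hence $r\le\E U^2+\E|U|\le3$.

For~\eqref{eq-c1}, we may assume $v_N\le\frac12$ and $nI\le1$. Lemma~\ref{lem-swap} gives $a_0=o(1)$ and $a_1^2\le(1+\eta)nI/2$. Conclude by~\eqref{eq-m1} and~\eqref{eq-v1}.

For~\eqref{eq-c2}, we may assume $v_N\le\frac34$ and $n^2I\le3$. Then $a_0,a_1=o(1)$ and $a_2^2\le(1+\eta)n^2I/4$. Conclude by~\eqref{eq-v2}, whose last term is at least $-3\delta$.

For~\eqref{eq-c3}, we may assume
\begin{equation}\label{eq-hyp}
I+n^{-9/4}(v_N-\tfrac34)\le3n^{-3}.
\end{equation}
Then $v_N\le\frac34+3n^{-3/4}$ and $I=O(n^{-9/4})$, so $a_0,a_1,a_2=o(1)$. From~\eqref{eq-id} and~\eqref{eq-m1} we get $r\le\frac14+o(1)$, and then~\eqref{eq-m2} gives $|\mu|\le\frac14+o(1)$. For large $n$, \eqref{eq-v2} and~\eqref{eq-swap} therefore yield
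\begin{equation}\label{eq-boot}
\tfrac34-v_N+\tfrac r3\le O\bigl(n^2I+\sqrt{nI}+n^{-1}\bigr)=O\bigl(n^2I+n^{-1}\bigr).
\end{equation}
Inserting this in~\eqref{eq-hyp} gives $I\le O(n^{-3})+O(n^{-1/4})I$, so $I=O(n^{-3})$. Returning to~\eqref{eq-boot}, we find $\frac34-v_N\le O(n^{-1})$ and $r=O(n^{-3/4})=o(\delta)$. By~\eqref{eq-m3}, $a_3=\frac34+o(1)$. Thus~\eqref{eq-swap} gives $(1+\eta)n^3I\ge3-o(1)$. The second term on the left of~\eqref{eq-c3} is at least $-O(n^{-13/4})$, which completes the proof.
\end{IEEEproof}

\section{Leakage above the Critical Variance}\label{sec-exp}

\subsection{Band-Limited Noise on the Integers}

Let $\mathcal N(v)$ be the set of laws on $\Z$ with variance at most $v$. Let $\omega(v)$ be the infimum of the $\omega\in(0,\pi)$ for which some law in $\mathcal N(v)$ has $\phi=0$ on $[\omega,\pi]$. Such a law has infinite support, since a nonzero trigonometric polynomial cannot vanish on an interval.

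\begin{lemma}[Tapering]\label{lem-taper}
Let $N$ be integer-valued, with finite variance and infinite support, and let $0<\eta<\pi$. There is an integer-valued $N'$ with $\Var N'<\Var N$ and $\inf_k(1+|k|)^4\Pr(N'=k)>0$, whose characteristic function is supported in $\supp\phi+[-\eta,\eta]$.
\end{lemma}

\begin{IEEEproof}
The function $w(y)=\int_{|y|}^\infty u^{-3}\sin^4(\eta u/4)\,du$ is positive, strictly decreasing in $|y|$, and $O(y^{-2})$. The integrand is odd and entire of type $\eta$, so $w$ extends to an entire function of type $\eta$.

Multiply the law of $N$ by $w(k-\E N)$ and normalize. This convolves $\phi$ with a function supported in $[-\eta,\eta]$. It strictly lowers the second moment about $\E N$, because $w(N-\E N)$ and $(N-\E N)^2$ have negative covariance. Finally, mix in a sufficiently small amount of the law proportional to $g(\eta k)$, with $g$ from~\eqref{eq-g}. The characteristic function of that law is supported in $2\pi\Z+[-\eta,\eta]$, and $2\pi\Z\subset\supp\phi$.
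\end{IEEEproof}

\begin{lemma}\label{lem-m}
For every integer $m\ge3$, $\omega\bigl(\frac{m^2-1}4\bigr)=\frac{2\pi}m$.
\end{lemma}

\begin{IEEEproof}
Suppose $N$ is integer-valued with finite variance, and $\phi=0$ on $[2\pi/m,\pi]$. Then $\phi,\phi',\phi''$ vanish at $2\pi j/m$ for $0<j<m$. So all residue classes modulo $m$ have the same probability, conditional mean and conditional variance. On the class of $k$ we have $(N-k)(N-k-m)\ge0$. Hence, for the best integer $k$,
\begin{equation}\label{eq-dither}
\Var N\ge\frac{m^2}4-\Bigl(\E N-k-\frac m2\Bigr)^2\ge\frac{m^2-1}4 .
\end{equation}
If $\omega(\frac{m^2-1}4)$ were less than $2\pi/m$, Lemma~\ref{lem-taper} would produce a law violating~\eqref{eq-dither}.

Conversely, consider
\begin{equation}\label{eq-law}
\Pr(N=k)\propto\frac{\sin\frac{\pi k}m\,\sin\frac{\pi(k+1)}m}{(k+1)\,k\,(k-m+1)(k-m)} .
\end{equation}
The right side extends to an entire function of type $2\pi/m$ that is $O(k^{-4})$ on the real line. It is positive at the four removable singularities and nonnegative at the other integers. So~\eqref{eq-law} defines a law of finite variance with $\phi=0$ on $[2\pi/m,\pi]$. This law is symmetric about $(m-1)/2$, and within the class of $0$ it charges only $0$ and $m$. Thus~\eqref{eq-dither} holds with equality for $k=0$.
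\end{IEEEproof}

\begin{remark}
The bound~\eqref{eq-dither} is a discrete counterpart of a known fact on nonsubtractive dither~\cite{dither}: making the first two moments of a quantizer's error independent of its input requires an error variance of at least a quarter of the squared step.
\end{remark}

\begin{lemma}\label{lem-crit}
We have $\omega(v)<\pi$ for all $v>\frac34$, and $\pi-\omega(v)\sim\frac43(v-\frac34)$ as $v\downarrow\frac34$.
\end{lemma}

\begin{IEEEproof}
We use the notation of Section~\ref{sec-poly}. The condition $\phi=0$ on $[\pi-\delta,\pi]$ is equivalent to
\begin{equation}\label{eq-gap}
\E\eps e^{itU}=0\qquad(|t|\le\delta).
\end{equation}
The least variance compatible with~\eqref{eq-gap} is nondecreasing in $\delta$. It suffices to show that it equals $\frac34(1+\delta)+o(\delta)$ as $\delta\to0$.

\emph{Lower bound.} Differentiating~\eqref{eq-gap} at $0$ and at $\delta$ gives $\E\eps=\E\eps U=\E\eps U^2=0$ and $\E\eps U^2S=0$. So $\eps(U^2S-\frac74U)$ has mean zero. On the core it equals $\frac34+O(\delta^2)$. Off the core,
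\[
U^2|S|\le\bigl(R+|U|+\tfrac34\bigr)|S|\le R/\delta+O(R),
\]
so it is at least $\frac34-R/\delta-O(R)$. It follows that $r\ge\frac34\delta-O(\delta^2)$. By~\eqref{eq-id}, $|\mu|\le r$ and $v_N-\frac34\ge r-\min(r,\frac12)^2$. The last expression is nondecreasing in $r$, so $v_N\ge\frac34(1+\delta)-O(\delta^2)$.

\emph{Upper bound.} Let $q\ge5$ with $q\equiv1\pmod4$, let $\delta=\pi/q$, and put
\[
H(z)=\bigl(z^2-\tfrac14\bigr)\bigl(z^2-\tfrac94\bigr)\cos\delta z .
\]
The zeros of $H$ are simple and lie in $\Z+\frac12$. Consecutive zeros differ by one of the odd integers $1$, $(q-3)/2$, $q$. Let $U$ take the value of each zero $u$ with probability proportional to $1/|H'(u)|$.

Both $\eps$ and the sign of $H'$ alternate along the zeros. Hence $\E\eps e^{itU}$ is proportional to the sum of the residues of $e^{itz}/H(z)$. For $|t|\le\delta$ this sum is zero, because $e^{itz}/\cos\delta z$ is uniformly bounded on the boundaries of the squares with vertices $lq(\pm1\pm i)$, $l=1,2,\dots$. So~\eqref{eq-gap} holds.

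Up to factors $1+O(\delta^2)$, the weights $1/|H'(u)|$ equal $\frac12$ at $\pm\frac12$, $\frac16$ at $\pm\frac32$, and $1/(\delta u^4)$ at the odd multiples of $q/2$. Over these multiples, $\sum1/(\delta u^2)=\delta$. Thus the total weight is $\frac43+O(\delta^2)$ and the weighted sum of $u^2$ is $1+\delta+O(\delta^2)$. The law is symmetric, so its variance is $\frac34(1+\delta)+O(\delta^2)$. The ratio of consecutive admissible values of $\delta$ tends to $1$, which finishes the proof.
\end{IEEEproof}

\subsection{The Exponent}

Put $u=\sin^2(t/2)$ and
\[
\rho(t)=\max_{\alpha\ne0}|F_\alpha(t)|^{2/b}=\max\bigl\{u,\;u^{1/b}(1-u)^{1-1/b}\bigr\},
\]
so that $\rho=u$ when $b=1$. This function is continuous, even and $2\pi$-periodic. It satisfies $\rho(0)=0$, $\rho(\pi)=1$, and $0<\rho<1$ on $(0,\pi)$.

\begin{theorem}\label{thm-exp}
In the model~\eqref{eq-bool}, for fixed $b$ and $v>\frac34$,
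\[
\lim_{K\to\infty}L_K(v)^{1/n}=\rho^*(v):=\inf_{\mathcal N(v)}\ \sup\{\rho(t):\phi(t)\ne0\},
\]
and $0<\rho^*(v)<1$.
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem-crit} gives $\rho^*<1$, and the bound $|\phi(t)|\ge1-vt^2/2$ gives $\rho^*>0$.

Let $\rho^*<\rho_1<\rho_2<1$. Choose a law in $\mathcal N(v)$ with $\rho\le\rho_1$ on $\supp\phi$. Its characteristic function vanishes near $\pi$, so its support is infinite. Lemma~\ref{lem-taper} gives a law in $\mathcal N(v)$, independent of $K$, with masses at least $c(1+|k|)^{-4}$ and with $\rho\le\rho_2$ on the support of its characteristic function. Since $|F_\alpha^{(j)}|\le b^j$, we have $|(F_\alpha^K)^{(j)}|\le n^j|F_\alpha|^{K-2}$ for $j\le2$. Lemma~\ref{lem-up}, with $\ell=n$ and $D=2^b\rho_2^{n/2-b}$, gives $L_K(v)=O(n^4\rho_2^n)$.

Conversely, suppose that $L_K(v)<\rho_0^n$ for infinitely many $K$. For each such $K$, take a noise with variance at most $v$ and leakage below $\rho_0^n$. In Lemma~\ref{lem-int}, the average of $v_N+I(X;Y)/(n\rho_0^n)$ is then at most $v+1/n$. So some integer noise has variance at most $v+1/n$ and leakage at most $(nv+1)\rho_0^n$. By~\eqref{eq-freq} and~\eqref{eq-char}, its characteristic function satisfies
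\[
|\phi(t)|^2\rho(t)^n\le2(nv+1)\rho_0^n .
\]
Shift these noises to have means in $[0,1]$. They are tight, and by Fatou's lemma a subsequence converges to a law in $\mathcal N(v)$. The characteristic function of the limit vanishes wherever $\rho>\rho_0$. Hence $\rho^*\le\rho_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-main}(b)]
Theorem~\ref{thm-exp} gives $\mathcal E=-\log\rho^*$. Write $\omega=\omega(v)$. By the definition of $\omega$ and the continuity of $\rho$,
\[
\min_{[\omega,\pi]}\rho\le\rho^*(v)\le\max_{[0,\omega]}\rho .
\]
For $b\ge2$, the maximum of $u^{1/b}(1-u)^{1-1/b}$ is $e^{-h_2(1/b)}<1$. So both bounds equal $\sin^2(\omega/2)$ if $b=1$ or $\sin^2(\omega/2)\ge e^{-h_2(1/b)}$. Lemma~\ref{lem-m} now gives the value at $(m^2-1)/4$. Lemma~\ref{lem-crit} gives $\mathcal E(v)\sim(\pi-\omega)^2/4\sim\frac49(v-\frac34)^2$ as $v\downarrow\frac34$.

As $v\to\infty$, Lemma~\ref{lem-m} and monotonicity give $\omega\sim\pi/\sqrt v$. Since $\rho$ is increasing just to the right of $0$ and positive on $(0,\pi]$, both bounds eventually equal $\rho(\omega)\sim(\pi^2/(4v))^{1/b}$.
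\end{IEEEproof}

\section{Leakage of an Arbitrary Bounded Variable}\label{sec-wc}

\subsection{Two Auxiliary Bounds}

Bohman~\cite{bohman} showed that a law whose characteristic function vanishes outside $[-1,1]$ has variance at least $\pi^2$. Equality holds for the density
\[
f_0(y)=\frac{4\pi\cos^2(y/2)}{(\pi^2-y^2)^2}.
\]
We need a quantitative form of this inequality. The passage to a periodic problem in its proof follows an idea of Boas and Kac~\cite{boaskac}.

\begin{lemma}\label{lem-bohman}
If $\Var N\le\sigma^2$ and $M\ge4$ is an integer, then $|\phi(t)|>M^{-4}$ for some $t\ge(1-3/M)\pi/\sigma$.
\end{lemma}

\begin{IEEEproof}
We may assume $\E N=0$. Let $P$ be the $2\pi$-periodic function equal to $2M(1-M|\theta-\pi|/\pi)_+$ on $[0,2\pi]$. It has mean $1$. The Fourier coefficients of $P(\pi+\cdot)$ are nonnegative, so those of $P$ have absolute sum $P(\pi)=2M$.

Let $\theta_0=(1-1/M)\pi/M$. Since $P(M\theta)=0$ whenever $\cos\theta>\cos\theta_0$, we have
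\[
(\cos\theta_0-\cos\theta)\,P(M\theta)\ge0\qquad\text{for all real }\theta .
\]
The left side is $\cos\theta_0-\cos\theta$ plus terms whose frequencies are at least $M-1$ in absolute value and whose coefficients have absolute sum at most $4M$. Set $\theta=hN$ with $h=(1-2/M)\pi/(M\sigma)$, and take expectations:
\[
4M\sup_{t\ge(M-1)h}|\phi(t)|\ge\E\cos hN-\cos\theta_0\ge\frac{\theta_0^2-h^2\sigma^2}2-\frac{\theta_0^4}{24}
\ge\frac{\pi^2(2-3/M)}{2M^3}-\frac{\pi^4}{24M^4}>\frac4{M^3}.
\]
Finally, $(M-1)h\ge(1-3/M)\pi/\sigma$.
\end{IEEEproof}

Extend $\Omega$ by $\Omega(x)=1$ for $x\ge1$. We have $d\log\Omega/d\log x=\sqrt{1-x^2}$ on $(0,1)$, so
\begin{equation}\label{eq-Om}
\Omega(x)\le\Omega(x')\le\frac{x'}x\,\Omega(x)\qquad(0<x\le x').
\end{equation}
The quantity $\Omega(x)^K$ is Kapteyn's classical upper bound for the Bessel function $J_K(Kx)$~\cite[Ch.~8]{watson}. For completeness we prove a matching lower bound.

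\begin{lemma}\label{lem-bessel}
For $0<x<1$, $J_K(Kx)\ge\Omega(x)^K/(e\sqrt K)$.
\end{lemma}

\begin{IEEEproof}
Regard $y=J_K(Kx)>0$, $\Lambda=\Omega(x)^K$ and $\kappa=K\sqrt{1-x^2}$ as functions of $\log x$. Bessel's equation reads $y''=\kappa^2y$, and $\Lambda'=\kappa\Lambda$. So $y'\Lambda-y\Lambda'$ has derivative $-\kappa'y\Lambda\ge0$, and it tends to $0$ as $x\to0$. Hence $y/\Lambda$ is nondecreasing. Its limit at $x=0$ is $K^Ke^{-K}/K!\ge1/(e\sqrt K)$.
\end{IEEEproof}

\subsection{The Minimax Leakage}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-wc}]
\emph{Upper bound.} Let $N$ have density $(1-\frac1K)f_0+\frac1Kg$. Then $\supp\phi\subset[-1,1]$, and the variance lies between $\pi^2$ and $\pi^2+C/K$. By scaling we may take $\sigma^2$ to be this variance. Then $A=K\lambda'$ with $\lambda\le\lambda'\le(1+C/K)\lambda$, and~\eqref{eq-Om} gives $\Omega(\lambda')^K\le C\,\Omega(\lambda)^K$.

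We claim that Lemma~\ref{lem-up} applies with $\ell=\max(A,2K)$ and $D=C\sqrt K\,\Omega(\lambda')^K$. If $A>K-1$, then $\Omega(\lambda')^K\ge(1-1/K)^K\ge\frac14$, and the trivial bound $|\Delta_x^{(j)}|\le2A^j$ suffices.

If $A\le K-1$, define $\beta>0$ by $\cosh\beta=K/A$. Then $\beta\ge c/\sqrt K$, $Ae^\beta\le2K$, and $e^{A\sinh\beta-K\beta}=\Omega(\lambda')^K$. For $|t|\le1$, use the Chebyshev expansion
\[
e^{itz}=J_0(At)+2\sum_{k\ge1}i^kJ_k(At)\,T_k(z/A)\qquad(|z|\le A).
\]
Cauchy's estimate for the generating function of the $J_k$, on the circle of radius $e^\beta$, gives $|J_k(At)|\le e^{A\sinh\beta-k\beta}$. Multiply the expansion by $(iz)^j$. By~\eqref{eq-bal}, the terms with $k<K-j$ do not contribute to $\Delta_x^{(j)}(t)$. Therefore
\[
|\Delta_x^{(j)}(t)|\le4A^j\sum_{k\ge K-j}e^{A\sinh\beta-k\beta}\le\frac{4(2K)^j\,\Omega(\lambda')^K}{1-e^{-\beta}},
\]
which proves the claim. Lemma~\ref{lem-up}, with $\eta=c/K$, $V=O(1)$ and $\ell=O(K)$, gives the upper bound in~\eqref{eq-wc}.

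\emph{Lower bound.} Scale so that $A=1$, and let $N$ be any noise with $\Var N\le\sigma^2$. Lemma~\ref{lem-bohman} gives $t\ge K\lambda_1$ with $|\phi(t)|>M^{-4}$, where $\lambda_1=(1-3/M)\lambda$.

For $\lambda\le1$, take $M=6K$. Let $X$ be uniform on $\{\pm1\}$. Given $X$, let $\Theta$ have density $(1+X\cos K\theta)/\pi$ on $[0,\pi]$, and put $Z=(K\lambda_1/t)\cos\Theta$. Then $|Z|\le1$, condition~\eqref{eq-bal} holds, and $\E Xe^{itZ}=i^KJ_K(K\lambda_1)$. By~\eqref{eq-freq}, Lemma~\ref{lem-bessel} and~\eqref{eq-Om}, $I(X;Y)\ge cK^{-9}\Omega(\lambda)^{2K}$.

For fixed $\lambda>1$, fix $M$ so that $\lambda_1>1$. Let $d\le1$ be the uniform distance on $[-1,1]$ from $\sin tz$ to the real polynomials of degree less than $K$, and let $P$ attain it. The trigonometric polynomial $Q(\theta)=P(\sin\theta)/(1+d)$ has degree less than $K$ and satisfies $|Q|\le1$. By the Bernstein--Szeg\H{o} inequality $Q'^2\le K^2(1-Q^2)$~\cite[Ch.~4]{dl}, the function $\arcsin Q$ is $K$-Lipschitz. At $\theta=\pm\arcsin\frac\pi{2t}$ we have $\pm Q\ge\frac{1-d}{1+d}$. Hence
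\[
\arcsin\frac{1-d}{1+d}\le K\arcsin\frac\pi{2K\lambda_1}\longrightarrow\frac\pi{2\lambda_1}<\frac\pi2 ,
\]
so $d$ is bounded away from $0$ for large $K$, uniformly in the noise.

By the Hahn--Banach theorem, there is a signed measure $\nu$ on $[-1,1]$, of total variation $1$, that annihilates the polynomials of degree less than $K$ and satisfies $\int\sin(tz)\,\nu(dz)=d$. Let $X$ be uniform on $\{\pm1\}$, and let $Z$ have law $2\nu^{\pm}$ given $X=\pm1$. Then~\eqref{eq-bal} holds and $|\E Xe^{itZ}|\ge d$. By~\eqref{eq-freq}, $I(X;Y)\ge d^2/(2M^8)$.
\end{IEEEproof}

\begin{remark}
For Gaussian noise, the last construction with $t=2K/A$ gives a worst-case leakage of at least $c\,e^{-4K^2\sigma^2/A^2}$. Decay exponential in $K$ thus requires a Gaussian variance of order at least $A^2/K$. The optimal noise needs only $(1+\eta)\pi^2A^2/K^2$, for any fixed $\eta>0$.
\end{remark}

\section{Numerical Illustration}\label{sec-num}

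Consider one byte of the AES state ($b=8$), masked as in~\eqref{eq-bool}. Table~\ref{tab} compares Gaussian noise with dummy bits of the same variance. The entries are the non-asymptotic bounds of Remark~\ref{rem-floor} and~\eqref{eq-dummy}, rounded in the safe direction. No simulation is involved.

\begin{table}[h]
\renewcommand{\arraystretch}{1.25}
\centering
\caption{Bounds on $I(X;Y)$, in nats, for a masked byte.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Variance $v$ (number of dummy bits)&$1/4$ (1)&$1/2$ (2)&$3/4$ (3)\\\hline
Gaussian noise, any $K$: at least&$4.2\cdot10^{-2}$&$3.5\cdot10^{-3}$&$3.0\cdot10^{-4}$\\
Dummy bits, $K=8$: at most&$1.6\cdot10^{-2}$&$4.7\cdot10^{-4}$&$2.1\cdot10^{-5}$\\
Dummy bits, $K=16$: at most&$7.8\cdot10^{-3}$&$1.2\cdot10^{-4}$&$2.8\cdot10^{-6}$\\\hline
\end{tabular}
\end{table}

At $v=2$, Theorem~\ref{thm-main}(b) applies with $m=3$, because $e^{-h_2(1/8)}\approx0.686<\frac34$. It gives $L_K(2)^{1/K}\to(3/4)^8\approx0.1001$. With the best noise of variance $2$, leakage thus falls at an asymptotic rate of about one decade per share. With Gaussian noise of the same variance it never falls below $1.3\cdot10^{-9}$.

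By data processing, all our upper bounds remain valid when independent measurement noise is added to the injected noise. The integer noises do rely on the leakage being exactly a Hamming weight. The noise of Theorem~\ref{thm-wc} uses only the amplitude bound and the protection order.

\section{Conclusion}\label{sec-concl}

We determined how much additive noise a secret protected at high order needs when the attacker sees one scalar observation. For Boolean masking with Hamming weight leakage, the leakage can be made to vanish exactly when $v\ge\frac14$, and to vanish exponentially exactly when $v>\frac34$. For arbitrary order-$K$ leakage of amplitude $A$, the threshold is $\sigma=\pi A/K$. We did not find a closed form for the exponent of Theorem~\ref{thm-exp} at every $v$, or the exact power of $K$ in~\eqref{eq-wc}.

\end{document}
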